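# Pivot Search: Description Length Governs the Cost of Attribution for Monotone Submodular and Supermodular Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based attribution orders the $m$ regions of an image by evaluating a model on masked inputs. Greedy search uses $\Theta(m^2)$ evaluations, and PhaseWin aims at $O(m)$. We show that the cost can be polylogarithmic in $m$ when the goal is to compete with a structured class of masks. Let $\mathcal C$ be any known class of masks of size at most $k$, let $D=1+\log|\mathcal C|$, and suppose that the score is monotone and evaluated exactly.

For submodular scores and $k\ge15/\varepsilon$, our randomized *pivot search* attains in expectation a $1-1/e-\varepsilon$ fraction of the best score in $\mathcal C$ with $\tilde O_\varepsilon(Dm/k)$ evaluations. For supermodular scores, $O(\varepsilon^{-2}D\log m)$ evaluations give a mask of expected size at most $k$. Its expected score is below the best in $\mathcal C$ by at most $\varepsilon$ times the full-image score. Sums of the two types are handled with a larger mask. The output need not belong to $\mathcal C$.

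We also prove a lower bound for every individual class, in terms of a covering entropy that can replace $D$ in the upper bounds. At fixed accuracy, it determines the evaluation complexity of every class for supermodular scores, up to logarithmic factors and an arbitrarily small change in the target ratio. For submodular scores, the ratio $1-1/e$ and, up to logarithms, the cost $Dm/k$ cannot be improved in general.

## 1. Introduction

An attribution is faithful if revealing its top-ranked regions quickly restores the model's response [1]. Searching directly for such a ranking gives strong empirical results [2], but every mask examined costs a forward pass.

Gu et al. [3] introduced PhaseWin to reduce the quadratic cost of greedy search to roughly linear cost. Their experiments leave two obstacles in view. First, faithfulness improves when the partition is refined from 50 to 100 regions, yet even a linear cost rules out very fine partitions. Second, most of the speedup disappears on Florence-2, whose response they describe as nearly supermodular.

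Against the best of *all* masks, nearly linear cost is unavoidable even for additive scores [4]. Object-level explanations, however, usually have short descriptions, such as a few boxes or a thresholded combination of feature channels. There may be far too many such masks to evaluate them all, and no coarse partition need represent them.

> **Can the number of forward passes depend on the number of bits that describe a faithful explanation, and only logarithmically on the resolution?**

For masks occupying a fixed fraction of the image, the answer is yes for monotone submodular scores, monotone supermodular scores, and their sums. Pivot search never scans the pixels. It inserts many at once and uses binary search to find one *pivot* pixel, at which the score crosses a random level. That pixel updates the weight of every candidate mask.

Our contributions are the following.

- **Submodular scores.** One ordering satisfies the classical greedy guarantee, up to $\varepsilon$, at every prefix and against every mask in the class above a chosen size (Theorem 3.2). For example, $O_\varepsilon(h\log^2m)$ evaluations attain $1-1/e-\varepsilon$ of the insertion AUC of the best linear saliency map on $h$ feature channels.
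- **Supermodular and hybrid scores.** For supermodular scores the cost is $O(\varepsilon^{-2}D\log m)$ at every mask size. For a sum of the two types, with unknown decomposition, the prefix of length $j$ is within $O(k/j)+\varepsilon$ of the best mask, in units of the full-image score (Theorem 3.3).
- **A converse for every class.** Any algorithm that makes few evaluations yields a short code for the class, and pivot search can be run on that code (Theorem 3.4). Further lower bounds address the ratio, the area factor, the dependence on resolution, and the use of fixed partitions (Theorem 3.6).

## 2. Related Work

**Efficient attribution.** VPS [2] runs greedy search over superpixels, and PhaseWin [3] prunes this search. The journal version of PhaseWin [5] proves linear complexity under a block-structure assumption. It also shows that the usual sufficiency–necessity objective is not submodular outside degenerate cases. Hierarchical Shapley values [6] give exponential savings under a multiple-instance assumption. Our scores may depend on every pixel, and only the benchmark is required to have a short description.

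**Evaluation complexity of set-function optimization.** For monotone submodular scores, $O_\varepsilon(m)$ evaluations achieve the ratio $1-1/e-\varepsilon$ against all $k$-sets [7, 8, 9]. A constant ratio needs $\Omega(m/k)$ evaluations [8, 9], and Peng and Rubinstein [4] raised this to $\tilde\Omega(m)$. Our bound $\tilde O(Dm/k)$ interpolates between these quantities. For the class of all $k$-sets it does not improve on the linear algorithms.

Bai and Bilmes [10] give curvature-dependent guarantees for submodular-plus-supermodular functions. Svitkina and Fleischer [11] prove hardness for size-constrained problems. We know of no earlier bound in terms of the description length of an arbitrary benchmark class.

**Techniques.** Sampling a chain marginal by binary search comes from fast submodular minimization [12, 13] and has antecedents in attribute-efficient learning [14]. Placing a no-regret learner at each greedy step is due to Streeter and Golovin [15]. Hazan and Kale [16] use online learning on the Lovász extension, and multiplicative weights with sampled coordinates appear in [17].

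Our covering entropy is a fractional relative of the containers of Braverman et al. [18], and our converse uses Newman's reduction of random seeds [19]. The other lower bounds adapt constructions from [11, 20, 21].

## 3. Method

### 3.1 The Attribution Problem with a Benchmark Class

Let $V$ be a set of $m\ge2$ equal-area regions, which we call pixels. A *score* is a function $F:2^V\to\mathbb R$ with $F(\emptyset)=0$ that is monotone under inclusion. One *evaluation* returns $F(S)$ exactly, for any chosen $S$. Write $F(e\mid S)=F(S\cup\{e\})-F(S)$. An ordering with prefixes $S_1,\dots,S_m$ has insertion AUC $\frac1m\sum_jF(S_j)$.

A score is *submodular* if $F(e\mid S)$ is nonincreasing in $S\subseteq V\setminus\{e\}$, and *supermodular* if it is nondecreasing. Additive scores are both. A *hybrid* score is a sum $G+H$ of a submodular score $G$ and a supermodular score $H$, where only the sum can be evaluated. Following [22], $F$ has *submodularity ratio* at least $\gamma\in(0,1]$ if

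$$\sum_{e\in O}F(e\mid S)\ \ge\ \gamma\,\bigl(F(O\cup S)-F(S)\bigr)\qquad\text{for all }O,S\subseteq V. \tag{1}$$

Submodular scores satisfy (1) with $\gamma=1$.

A *benchmark class* $\mathcal C$ is a nonempty family of nonempty subsets of $V$. It may depend on the image and its features, but it is fixed before any evaluation. The algorithm's output is not restricted to $\mathcal C$.

A class can be redundant, so we measure its description length through covers. A *codebook* is a finite nonempty set $Z\subseteq[0,1]^V$ of soft masks.

**Definition (covering entropy).** Suppose that the members of $\mathcal C$ have size at most $k\le m$, and let $\alpha\in(0,1]$. A codebook $Z$ is an *$(\alpha,k)$-cover* of $\mathcal C$ if

- $\|z\|_1\le k$ for every $z\in Z$, and
- for every $O\in\mathcal C$, some convex combination of members of $Z$ is coordinatewise at least $\alpha\mathbf 1_O$.

The *covering entropy* $D_\alpha(\mathcal C,k)$ is the minimum of $1+\log|Z|$ over these covers.

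The indicators of the members form a cover, so $D_\alpha(\mathcal C,k)\le1+\log|\mathcal C|$. Logarithms are natural unless marked otherwise, and $\tilde O$ hides powers of $\log m$.

### 3.2 Pivot Search

Fix a codebook $Z$ and put $D=1+\log|Z|$.

**Sampling a pivot.** Take a base set $A$ with known score and a sequence $e_1,\dots,e_b$, with repetitions allowed. Put $A_i=A\cup\{e_1,\dots,e_i\}$ and $\Delta=F(A_b)-F(A)$. If $\Delta>0$, draw a uniform level in $(F(A),F(A_b)]$. Binary search finds the first $i$ at which $F(A_i)$ reaches this level, and $e_i$ is the *pivot*. This costs at most $1+\lceil\log_2b\rceil$ evaluations, and

$$\Pr[\text{index }i\text{ is chosen}]=F(e_i\mid A_{i-1})/\Delta. \tag{2}$$

**Growing a mask.** The first routine has a minimum size $k_0\le m$ and an accuracy $\eta\le1/10$. Define

$$u_z=\frac{z}{\max(\|z\|_1,k_0)},\qquad B=\frac{m}{\eta k_0}.$$

> **Algorithm 1: Grow$(A,b)$**
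>
> Let $\lambda_1$ be uniform on $Z$. For $t=1,\dots,T$, where $T=\lceil BD/\eta^2\rceil$:
>
> 1. Form $(1-\eta)\sum_z\lambda_t(z)u_z$. Spread the missing mass uniformly over $V$ to obtain a probability vector $\nu_t$.
> 2. Draw a batch of $b$ independent pixels from $\nu_t$. Let $\Delta_t$ be its gain over $A$.
> 3. If $\Delta_t>0$, sample a pivot $e$ and set $\rho_t(z)=u_z(e)/\nu_t(e)$. Otherwise set $\rho_t=0$.
> 4. Set $\lambda_{t+1}(z)\propto\lambda_t(z)\bigl(1+\eta\rho_t(z)/B\bigr)$.
>
> Return the union of $A$ and the batch with the largest gain.

To produce an ordering, start with $A=\emptyset$ and $n_0=0$. In phase $i$, replace $A$ by Grow$(A,b_i)$, where

$$b_i=\lceil\eta\max(n_{i-1},k_0)\rceil,\qquad n_i=n_{i-1}+b_i. \tag{3}$$

Stop once $n_i\ge m$. List the pixels in the order in which they entered $A$, followed by any that remain.

**Sorting by consensus.** A supermodular score may vanish on every small batch. The second routine therefore samples pivots from complete insertion curves.

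> **Algorithm 2: Sort$(A,\varepsilon)$**
>
> Put $\eta=\varepsilon/2$ and let $\lambda_1$ be uniform on $Z$. For $t=1,\dots,T$, where $T=\lceil D/\eta^2\rceil$:
>
> 1. Set $x_t=\sum_z\lambda_t(z)z$, and let $\pi_t$ order $V$ by decreasing $x_t$.
> 2. Sample a pivot $e$ along $\pi_t$ over the base $A$.
> 3. Set $\lambda_{t+1}(z)\propto\lambda_t(z)(1+\eta z(e))$.
>
> Choose $t$ uniformly from $\{1,\dots,T\}$ and $\theta$ uniformly from $(0,1]$. Return $\pi_t$ and its prefix $L=\{e:x_t(e)\ge\theta\}$.

If $F(A)=F(V)$, Sort returns an arbitrary ordering and $L=\emptyset$.

### 3.3 Theory Analysis

The reference point is the classical guarantee for greedy search.

**Proposition 3.1 ([23]).** *For a submodular score, the greedy ordering satisfies $F(S_j)\ge(1-e^{-j/|O|})F(O)$ for every $j$ and every nonempty $O$.*

For a nonempty mask $O$, let $c(O)$ be the largest $c$ such that some convex combination of the vectors $u_z$ is at least $c\mathbf 1_O$.

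**Theorem 3.2 (Submodular scores).** *Let $\varepsilon\in(0,1)$ and $15/\varepsilon\le k_0\le m$. With $\eta=\varepsilon/15$, the schedule (3) makes*

$$O\!\left(\varepsilon^{-4}\,\frac m{k_0}\log\frac{2m}{k_0}\cdot D\log m\right)$$

*evaluations. If the score has submodularity ratio at least $\gamma$, then for every $j\le m$ and every nonempty $O$,*

$$\mathbb E F(S_j)\ \ge\ \bigl(1-e^{-\gamma c(O)j}-\varepsilon\bigr)F(O).$$

If $\mathbf 1_O\in Z$ and $|O|\ge k_0$, then $c(O)\ge1/|O|$, and we recover Proposition 3.1 up to $\varepsilon$. If $Z$ is an $(\alpha,k)$-cover of $\mathcal C$ and $k_0=k$, then $S_k$ has expected ratio at least $1-e^{-\gamma\alpha}-\varepsilon$ against $\mathcal C$.

**Theorem 3.3 (Supermodular and hybrid scores).** *Let $Z$ be an $(\alpha,k)$-cover of $\mathcal C$, let $\varepsilon\in(0,1)$, and write $\mathrm{OPT}=\max_{O\in\mathcal C}F(O)$.*

*(a) If $F$ is supermodular, then $O(\varepsilon^{-2}D\log m)$ evaluations give a random mask $L$ with*

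$$\mathbb E|L|\le k,\qquad \mathbb EF(L)\ge\alpha\,\mathrm{OPT}-\varepsilon F(V).$$

*They also give an ordering with $\mathbb EF(S_j)\ge\alpha\,\mathrm{OPT}-(k/j+\varepsilon)F(V)$ for every $j\le m$.*

*(b) If $F$ is hybrid, then $O\bigl((\varepsilon^{-1}m/k+\varepsilon^{-2})D\log m\bigr)$ evaluations give an ordering with*

$$\mathbb EF(S_j)\ge\alpha\,\mathrm{OPT}-(40k/j+\varepsilon)F(V)\qquad\text{for every }j\le m.$$

The covering entropy is also necessary. In all lower bounds, algorithms may be adaptive and randomized, and $q$ bounds the number of evaluations on every run.

**Theorem 3.4 (Converse for every class).** *Let $\mathcal C$ consist of masks of size at most $k$, and let $0<\varepsilon<\beta\le1$. Suppose that a $q$-evaluation algorithm returns $S$ with $\mathbb E|S|\le k$ and $\mathbb EF(S)\ge\beta$ whenever $F$ is additive, $F(V)=1$, and $F$ is supported in a member of $\mathcal C$. Then, with $D^*=D_{\beta-\varepsilon}(\mathcal C,k)$,*

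$$q\ \ge\ c_\varepsilon\frac{D^*}{\log(2D^*)}-\log\log(3m)-2,$$

*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

Theorems 3.3(a) and 3.4 together give the characterization.

**Corollary 3.5.** *Let $0<2\varepsilon<\alpha\le1$. Let $Q$ be the fewest evaluations with which an algorithm can guarantee $\mathbb E|S|\le k$ and $\mathbb EF(S)\ge\alpha\,\mathrm{OPT}-\varepsilon F(V)$ on all supermodular scores. For every class of masks of size at most $k$,*

$$c_\varepsilon\frac{D_{\alpha-2\varepsilon}}{\log(2D_{\alpha-2\varepsilon})}-\log\log(3m)-2\ \le\ Q\ \le\ O\bigl(\varepsilon^{-2}D_\alpha\log m\bigr).$$

Theorem 3.4 applies to submodular scores as well. There the upper and lower bounds differ further by the factor $m/k$ and by the passage from $\alpha$ to $1-e^{-\alpha}$. The next theorem shows that neither difference can be removed for all classes. Here *ratio $\beta$* means $\mathbb EF(S)\ge\beta\,\mathrm{OPT}$.

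**Theorem 3.6 (Tightness).** *In (a) and (b), $p$ is prime, $V=\mathbb F_p^n$, $k=m/p$, and $\mathcal C$ is the class of affine hyperplanes, so $|\mathcal C|\le2m$.*

*(a) **Ratio.** Fix $\varepsilon\in(0,1/e)$ and a sufficiently large $p$. For submodular scores and outputs of size at most $k$, ratio $1-1/e-\varepsilon$ takes $O_{\varepsilon,p}(\log^2m)$ evaluations. Ratio $1-1/e+\varepsilon$ requires $\Omega_{\varepsilon,p}(m)$.*

*(b) **Fixed partitions.** For every partition of $V$ into $N$ regions, there is an additive score with $\mathrm{OPT}=1$ on which every union of regions of total size at most $k$ scores at most $1/p+\sqrt{N/k}$.*

*(c) **Area factor.** Split $V$ into $n$ equal cells. Let $\mathcal C$ consist of the unions of between $1$ and $d$ cells, and put $k=dm/n$. If $1\le d\le\beta n/16$, then ratio $\beta$ on additive scores, with outputs of size at most $k$, requires*

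$$\Omega\!\left(\frac{\beta^4n}{\log n}\right)=\Omega\!\left(\frac{\beta^4}{\log^2n}\cdot\frac mk\log|\mathcal C|\right)\quad\text{evaluations.}$$

*(d) **Resolution.** For the lines of $\mathbb F_p^2$, a class of VC dimension two, ratio $1/2$ on additive scores with outputs of size at most $m/4$ requires $\Omega(\log m/\log\log m)$ evaluations.*

*(e) **The loss $k/j$.** Let $m$ be even, let $k\le m/2$, and let $\mathcal C$ consist of all $k$-sets. For every $q$-evaluation algorithm there is a supermodular score with $F(V)=1$ and $\mathrm{OPT}=k/(2m)$ on which $\mathbb EF(S_{m/2})\le(q+1)e^{-k/32}$.*

The proofs are in Appendices A and B. Table 1 compares the guarantees at fixed accuracy.

| Method | Monotone score | Benchmark | Guarantee | Evaluations |
|---|---|---|---|---|
| Greedy [23] | submodular | all $k$-sets | $1-1/e$ | $O(mk)$ |
| Stochastic greedy [7] | submodular | all $k$-sets | $1-1/e-\varepsilon$ | $O(m)$ |
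| Theorem 3.2 | submodular | $\mathcal C$ | $1-1/e-\varepsilon$ | $\tilde O(Dm/k)$ |
| Theorem 3.3(a) | supermodular | $\mathcal C$ | loss $\varepsilon F(V)$, expected size $\le k$ | $O(D\log m)$ |
| Theorem 3.3(b) | hybrid | $\mathcal C$ | loss $\varepsilon F(V)$, size $O(k/\varepsilon)$ | $\tilde O(Dm/k)$ |

*Table 1. Guarantees of randomized methods hold in expectation.*

**Time complexity.** Besides its evaluations, each round of either routine takes $O(m|Z|+m\log m)$ arithmetic operations. The running time is polynomial in the size of the codebook, which can be exponential in $D$.

## 4. Consequences for Attribution

### 4.1 Competing with Every Linear Saliency Map

Give each pixel a feature vector $\phi(e)\in\mathbb R^h$. A *linear saliency map* orders pixels by $\langle a,\phi(e)\rangle$ for some $a\in\mathbb R^h$, breaking ties by index. CAM and Grad-CAM, before rectification, are particular choices of $a$ [24, 25].

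**Corollary 4.1.** *For a submodular score and $m\ge15/\varepsilon^2$, pivot search uses $O_\varepsilon(h\log^2m)$ evaluations and attains expected insertion AUC at least $1-1/e-2\varepsilon$ times that of the best linear saliency map.*

*Proof.* Append the pixel index as an extra feature. Each prefix of a linear saliency map is then cut out by a halfspace in $\mathbb R^{h+1}$. By the Sauer–Shelah lemma there are at most $(m+1)^{h+2}$ such sets.

Use their indicators as $Z$ in Theorem 3.2, with $k_0=\lceil\varepsilon m\rceil$. For $j\ge k_0$, our prefix has ratio $1-1/e-\varepsilon$ against the benchmark's prefix of length $j$. By monotonicity, the shorter prefixes contribute at most an $\varepsilon$ fraction of the benchmark's AUC. ∎

### 4.2 Unions of Boxes in Polynomial Time

Let $V$ be a rectangular grid, and let $Z$ consist of the indicators of axis-parallel boxes with at least $k_0\ge15/\varepsilon$ pixels. Then $|Z|\le m^2$, so pivot search runs in polynomial time.

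Suppose that $O$ is a disjoint union of such boxes. Weighting the boxes by their areas gives $c(O)\ge1/|O|$. For a submodular score, $\tilde O_\varepsilon(m/k_0)$ evaluations therefore give

$$\mathbb EF(S_j)\ge(1-e^{-j/|O|}-\varepsilon)F(O)$$

for every $j$ and every such union $O$.

### 4.3 The Sufficiency–Necessity Objective

For a model response $f$, the objective studied in [5] is

$$F(S)=f(S)+f(V)-f(V\setminus S).$$

The map $f\mapsto f(V)-f(V\setminus\cdot)$ preserves monotonicity and exchanges submodularity with supermodularity. Thus $F$ is hybrid whenever $f$ is.

Define the *defect* of a mask as $\operatorname{def}(S)=\bigl(f(V)-f(S)\bigr)+f(V\setminus S)$. It vanishes exactly when $S$ is both sufficient and necessary. Since $\operatorname{def}(S)=2f(V)-F(S)$, Theorem 3.3(b) with $\alpha=1$ gives, for every hybrid response,

$$\mathbb E\operatorname{def}(S_j)\ \le\ \min_{O\in\mathcal C}\operatorname{def}(O)+2(40k/j+\varepsilon)f(V).$$

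## 5. Conclusion

For monotone submodular, supermodular and hybrid scores, competing with masks of fixed relative area costs their description length times a logarithm of the resolution. For supermodular scores, the covering entropy determines the cost of every class in the sense of Corollary 3.5.

These are theoretical results, and we report no experiments. They assume exact evaluations and monotonicity, which real detectors need not satisfy. The output may also be spatially scattered. For submodular scores and small masks, it remains open to determine which individual classes require the factor $m/k$.

## Appendix A. Full Proofs of the Upper Bounds

### A.1 Guarantees of the Two Routines

We begin with the standard multiplicative-weights inequality.

**Lemma A.1.** *Let $\eta\in(0,1)$ and $r_1,\dots,r_T\in[0,1]^Z$. Let $\lambda_1$ be uniform and $\lambda_{t+1}(z)\propto\lambda_t(z)(1+\eta r_t(z))$. For every distribution $\lambda$ on $Z$,*

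$$(1-\eta)\sum_t\langle\lambda,r_t\rangle\le\sum_t\langle\lambda_t,r_t\rangle+\frac{\log|Z|}{\eta}.$$

*Proof.* The sum over $z$ of $\prod_t(1+\eta r_t(z))$ equals $|Z|\prod_t(1+\eta\langle\lambda_t,r_t\rangle)$. Each term is at most this sum. Take logarithms, use $(\eta-\eta^2)r\le\log(1+\eta r)\le\eta r$, and average over $z\sim\lambda$. ∎

In Grow, let $A_{t,i}$ be the union of $A$ and the first $i$ pixels of batch $t$. Put $\Delta^*=\max_t\Delta_t$.

**Lemma A.2.** *For every score and every nonempty $O$,*

$$\frac{c(O)}T\sum_{t=1}^T\sum_{i=1}^b\mathbb E\sum_{e\in O}F(e\mid A_{t,i-1})\ \le\ (1+4\eta)\,\mathbb E\Delta^*.$$

*Proof.* Choose $\lambda$ so that $\bar u=\sum_z\lambda(z)u_z\ge c(O)\mathbf 1_O$.

Since $u_z(e)\le1/k_0$ and $\nu_t(e)\ge\eta/m$, we have $0\le\rho_t\le B$. The definition of $\nu_t$ also gives $\langle\lambda_t,\rho_t\rangle\le1/(1-\eta)$. Lemma A.1, applied to $\rho_t/B$, shows that on every run

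$$\frac1T\sum_t\langle\lambda,\rho_t\rangle\le\frac1{1-\eta}\left(\frac1{1-\eta}+\eta\right)\le1+4\eta.$$

Consequently,

$$\frac1T\sum_t\Delta_t\langle\lambda,\rho_t\rangle\le(1+4\eta)\Delta^*. \tag{4}$$

Condition on the rounds before $t$ and on the batch $e_1,\dots,e_b$ of round $t$. By (2), the conditional expectation of $\Delta_t\langle\lambda,\rho_t\rangle$ is

$$\sum_{i=1}^b F(e_i\mid A_{t,i-1})\frac{\bar u(e_i)}{\nu_t(e_i)}.$$

This identity also holds when $\Delta_t=0$. Given the earlier rounds, $e_i$ has law $\nu_t$ and is independent of $A_{t,i-1}$. Hence

$$\mathbb E\bigl[\Delta_t\langle\lambda,\rho_t\rangle\bigr]=\sum_{i=1}^b\mathbb E\sum_{e\in V}\bar u(e)F(e\mid A_{t,i-1}).$$

All marginals are nonnegative and $\bar u\ge c(O)\mathbf 1_O$. Taking expectations in (4) proves the lemma. ∎

**Lemma A.3.** *Let $F=G+H$, where $G$ is any score and $H$ is a supermodular score. If $Z$ is an $(\alpha,k)$-cover of $\mathcal C$, then Sort$(A,\varepsilon)$ satisfies $\mathbb E|L|\le k$ and, for every $O\in\mathcal C$,*

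$$\mathbb EF(A\cup L)\ge F(A)+\alpha\bigl(H(A\cup O)-H(A)\bigr)-\varepsilon F(V).$$

*Proof.* Put $\Delta=F(V)-F(A)$ and $v=H(A\cup O)-H(A)$. Then $0\le v\le\Delta$, so the case $\Delta=0$ is immediate. Assume $\Delta>0$.

Let $w_t(e)$ be the $F$-marginal of $e$ over the union of $A$ and the predecessors of $e$ in $\pi_t$. Each level set of $x_t$ is a prefix of $\pi_t$, and $e$ lies in the random level set with probability $x_t(e)$. When round $t$ is returned, therefore,

$$\mathbb E_\theta|L|=\|x_t\|_1\le k,\qquad \mathbb E_\theta F(A\cup L)-F(A)=\langle w_t,x_t\rangle. \tag{5}$$

Because $G$ is monotone, $w_t(e)$ is at least the corresponding $H$-marginal. Because $H$ is supermodular, that marginal does not increase when predecessors outside $A\cup O$ are removed. Telescoping over $O$ gives $\sum_{e\in O}w_t(e)\ge v$.

Choose a convex combination $\bar z\ge\alpha\mathbf 1_O$ of members of $Z$. By (2), the pivot $e$ of round $t$ satisfies, conditionally on the earlier rounds,

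$$\mathbb E\,\bar z(e)\ge\alpha v/\Delta,\qquad \mathbb E\,x_t(e)=\langle w_t,x_t\rangle/\Delta.$$

Apply Lemma A.1 with $r_t(z)=z(e)$ and take expectations:

$$\frac1T\sum_t\mathbb E\langle w_t,x_t\rangle\ge(1-\eta)\alpha v-\eta\Delta\ge\alpha v-\varepsilon F(V).$$

Now use (5). ∎

### A.2 Proof of Theorem 3.2

The schedule has $O(\eta^{-1}\log(2m/k_0))$ phases. Each has $O(\eta^{-3}Dm/k_0)$ rounds, and each round costs $O(\log m)$ evaluations. This gives the stated cost.

Fix $O$ and put $c=\gamma c(O)$, so that $c\le1/k_0$. Let $A^{(i)}$ be the set after phase $i$, and let $g_i=F(O)-\mathbb EF(A^{(i)})$.

Every set $A_{t,l}$ formed in phase $i$ has score at most $F(A^{(i)})$. Thus (1) and Lemma A.2 give

$$c\,b_i\,g_i\le(1+4\eta)(g_{i-1}-g_i).$$

Iterating,

$$g_i\le F(O)\prod_{l\le i}\left(1+\frac{cb_l}{1+4\eta}\right)^{-1}. \tag{6}$$

Fix $j\le m$, and take the last $i$ with $n_i\le j$. Then $A^{(i)}\subseteq S_j$. Put $\bar b=2\eta\max(j,k_0)$. Since $\eta k_0\ge1$, all of $b_1,\dots,b_i$ and $j-n_i$ are at most $\bar b$. Using $\log(1+v)\ge v/(1+v)$ in (6), we obtain

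$$g_i\le e^{-y}F(O),\qquad y=\frac{cn_i}{1+4\eta+c\bar b}.$$

It remains to show that $e^{-y}\le e^{-x}+15\eta$, where $x=cj$. If $4\eta(1+y)\ge1$, then $e^{-y}\le1/(1+y)\le4\eta$.

Otherwise, the bounds $cn_i\ge x-c\bar b$ and $c\bar b\le2\eta(1+x)$ give

$$x-y\le4\eta y+2\eta(1+x)(1+y). \tag{7}$$

The last term is at most $(1+x)/2$, so $1+x\le3(1+y)$. Substituting into (7) yields $x-y\le10\eta(1+y)^2$. Therefore

$$e^{-y}-e^{-x}\le e^{-y}(x-y)\le10\eta(1+y)^2e^{-y}\le\frac{40}{e}\eta<15\eta.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.3

**(a)** Apply Lemma A.3 with $G=0$ and $A=\emptyset$. Since $L$ is a prefix of the returned ordering,

$$F(L)\le F(S_j)+F(V)\,\mathbf 1[|L|>j].$$

Markov's inequality gives $\Pr[|L|>j]\le k/j$, which proves the claim about prefixes.

**(b)** We first construct, for any $\xi\in(0,1)$, a mask $S$ with

$$|S|\le10k/\xi,\qquad\mathbb EF(S)\ge\alpha\,\mathrm{OPT}-\xi F(V). \tag{8}$$

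Put $n=\lceil4/\xi\rceil$. Starting from the empty set, call Grow $n$ times with $b=k_0=k$ and $\eta=1/10$. Let $A^{(i)}$ be the successive sets, and write $A=A^{(n)}$. Fix an optimal $O\in\mathcal C$, for which $c(O)\ge\alpha/k$.

Let $U$ be a set $A_{t,l}$ formed in call $i$, and let $\Delta_i^*$ be the gain of that call. Monotonicity of $H$ gives $G(U)\le G(A^{(i-1)})+\Delta_i^*$. By submodularity of $G$,

$$\sum_{e\in O}F(e\mid U)\ge G(O)-G(U)\ge G(O)-G(A)-\Delta_i^*.$$

Lemma A.2 now gives $\alpha\bigl(G(O)-\mathbb EG(A)\bigr)\le2.4\,\mathbb E\Delta_i^*$. The gains sum to at most $F(V)$, so

$$\alpha\,\mathbb EG(A)\ge\alpha G(O)-2.4F(V)/n.$$

Run Sort$(A,\xi/10)$. Let $S$ be the union of $A$ and the first $\min(nk,m)$ pixels of the returned ordering. Lemma A.3 and the Markov argument of part (a) give

$$\mathbb EF(S)\ge\mathbb E\bigl[F(A)-\alpha H(A)\bigr]+\alpha H(O)-\left(\frac\xi{10}+\frac1n\right)F(V).$$

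Since $F(A)-\alpha H(A)\ge\alpha G(A)$, the loss from $\alpha F(O)$ is at most $(3.4/n+\xi/10)F(V)\le\xi F(V)$. Also $|S|\le2nk\le10k/\xi$. This proves (8), at a cost of $O\bigl((\xi^{-1}m/k+\xi^{-2})D\log m\bigr)$ evaluations.

Construct these masks for $\xi=2^{-i}$, where $i=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$. List their pixels in this order without repetitions, followed by the remaining pixels. The costs form a geometric sum, and the first $i$ masks contain fewer than $20k2^i$ pixels in total.

For $j<40k$ the claim is trivial. Otherwise, take the largest available $i$ with $20k2^i\le j$. The $i$th mask lies in $S_j$, and $2^{-i}\le\max(\varepsilon,40k/j)$. ∎

## Appendix B. Full Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.4

We build a codebook from the algorithm's outputs on sparse scores, and then show that it covers the whole class.

Put $\eta=\varepsilon/3$ and $R=\lceil\eta^{-2}\log(4/\eta)\rceil$. For an integer $t$ chosen below, let $\mathcal M_t$ consist of the empirical distributions of $t$-tuples of pixels contained in a member of $\mathcal C$. Then $|\mathcal M_t|\le m^t$. Each $\mu\in\mathcal M_t$ defines an additive score with at most $t+1$ values.

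**One good soft mask.** Run the algorithm $R$ times independently on $\mu\in\mathcal M_t$. Let $x$ be the average of the indicators of its outputs, and put $z=x/(1+\eta)$.

Markov's inequality gives $\|z\|_1\le k$ with probability at least $\eta/(1+\eta)\ge\eta/2$. Hoeffding's inequality gives

$$\Pr[\langle\mu,x\rangle<\beta-\eta]\le e^{-2\eta^2R}\le\eta/4.$$

So, with probability at least $\eta/4$, the mask $z$ is *good* for $\mu$, meaning that $\|z\|_1\le k$ and $\langle\mu,z\rangle\ge\beta-2\eta$.

**Few seeds suffice.** Draw $s=\lceil(4/\eta)(t\log m+1)\rceil$ independent seeds for this procedure. The probability that some $\mu\in\mathcal M_t$ has no good output is at most $m^te^{-s\eta/4}<1$. Fix seeds for which every $\mu$ has a good output, and let $Z$ be the set of all resulting good outputs.

For a fixed seed, the output is determined by at most $Rq$ answers. Hence

$$\log|Z|\le Rq\log(t+1)+\log s\le C_\varepsilon\,y\log(t+1),$$

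where $y=q+\log\log(3m)+2$. Take $t=\lceil C'_\varepsilon y\log y\rceil$ with $C'_\varepsilon$ sufficiently large. Then

$$\log|Z|<2\eta^2t. \tag{9}$$

**From sparse scores to a cover.** Let $\mu$ be any probability vector supported in some $O\in\mathcal C$, and let $\hat\mu$ be the empirical distribution of $t$ independent draws from $\mu$. By Hoeffding's inequality and (9), with positive probability

$$\langle\hat\mu,z\rangle\le\langle\mu,z\rangle+\eta\qquad\text{for all }z\in Z.$$

Some $z\in Z$ is good for this $\hat\mu$, so $\max_{z\in Z}\langle\mu,z\rangle\ge\beta-\varepsilon$. By the minimax theorem, a convex combination of members of $Z$ is at least $\beta-\varepsilon$ at every pixel of $O$.

Thus $Z$ is a $(\beta-\varepsilon,k)$-cover, and $D^*\le C''_\varepsilon y\log y$. Either $y\ge2D^*$, or $\log y\le\log(2D^*)$. In both cases $y\ge c_\varepsilon D^*/\log(2D^*)$. ∎

### B.2 Proof of Theorem 3.6

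Throughout, write $\delta=k/m$.

For (a) and (b), choose one hyperplane from each parallel class. There are $M=(m-1)/(p-1)\ge k$ chosen hyperplanes. Use the inner product $\langle f,g\rangle=\frac1m\sum_ef(e)g(e)$. Any two chosen hyperplanes meet in $\delta^2m$ points. The functions $\varphi_O=\mathbf 1_O-\delta$ are therefore orthogonal, and $\|\varphi_O\|^2\le\delta$.

**(a)** The upper bound is Theorem 3.2. For the lower bound we use a hidden-set function in the style of [20].

Put $\eta=\varepsilon/4$ and $\Lambda=\log(1/\eta)$. Take $p$ large enough that $\delta\Lambda\le\eta/2$. Define

$$\psi(a)=\begin{cases}e^{-a},&0\le a\le\eta,\\ e^{-\eta}(1+\eta-a),&\eta\le a\le1,\end{cases}$$

and

$$F_O(S)=\min\Bigl\{1-\eta,\ 1-\psi\bigl(|S\cap O|/k\bigr)e^{-|S\setminus O|/k}\Bigr\}.$$

The function $\psi$ is positive, decreasing and convex, with $\psi(a)\le e^{-a}$. The second expression in the minimum thus has nonnegative, nonincreasing marginals. Truncation at a constant preserves these properties, so $F_O$ is a submodular score. Moreover, $F_O(O)=1-\eta$.

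Let $F_0(S)=\min\{1-\eta,1-e^{-|S|/k}\}$. If $F_O(S)\ne F_0(S)$, then $|S|\le\Lambda k$ and $|S\cap O|>\eta k$. In that case

$$\langle\mathbf 1_S,\varphi_O\rangle>\eta\delta-\Lambda\delta^2\ge\eta\delta/2.$$

For $|S|\le\Lambda k$, Bessel's inequality gives $\sum_O\langle\mathbf 1_S,\varphi_O\rangle^2\le\Lambda\delta^2$. A given set therefore distinguishes at most $4\Lambda/\eta^2$ of the functions $F_O$ from $F_0$.

Fix the algorithm's seed, run it on $F_0$, and count its output as one more evaluation. For all but $4\Lambda(q+1)/\eta^2$ choices of $O$, the run on $F_O$ is identical and its output scores at most $1-1/e$. Averaging over $O$ and the seed, ratio $1-1/e+\varepsilon$ requires

$$1-\frac1e+\frac{4\Lambda(q+1)}{\eta^2M}\ge\left(1-\frac1e+\varepsilon\right)(1-\eta)\ge1-\frac1e+\frac{3\varepsilon}4.$$

Hence $q+1=\Omega_\varepsilon(M)=\Omega_{\varepsilon,p}(m)$.

**(b)** Let $P$ be the orthogonal projection onto functions that are constant on each region. It has rank $N$, so $\sum_O\|P\varphi_O\|^2\le\delta N$. Choose $O$ with $\|P\varphi_O\|^2\le\delta N/M$, and put $F(S)=|S\cap O|/k$. If $S$ is a union of regions and $|S|\le k$, then Cauchy–Schwarz gives

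$$F(S)=\frac{|S|}m+\frac{\langle\mathbf 1_S,P\varphi_O\rangle}\delta\le\delta+\sqrt{N/M}\le\frac1p+\sqrt{N/k}.$$

**(c)** We adapt the adaptive-sensing argument of [21]. Here $\delta=d/n\le\beta/16$. Put $b=\beta/20$ and $\sigma^2=b^2/(8\log n)$. Give cell $i$ the total weight

$$w_i=b+\sigma g_i+\xi_i,$$

spread evenly over its pixels. The $g_i$ are standard normal, the $\xi_i$ are Bernoulli with mean $\delta$, and all are independent.

Let $\mathcal E$ be the event that $|\sigma g_i|\le b$ for all $i$. It is independent of $\xi$ and has probability at least $1-2n^{-3}\ge3/4$. On $\mathcal E$, the weights are nonnegative and define an additive score. Extend the algorithm arbitrarily to other inputs, keeping its bounds on evaluations and output size. Let $x_i$ be the fraction of cell $i$ in its output, so that $\sum_ix_i\le d$.

Put $X=\sum_i\xi_i$. On $\mathcal E$, we have $\mathrm{OPT}\ge\min(X,d)$ and $w\cdot x\le2bd+\xi\cdot x$. Furthermore,

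$$\mathbb E\min(X,d)\ge d\,\mathbb E\bigl[1-(1-1/d)^X\bigr]=d\bigl(1-(1-1/n)^n\bigr)\ge0.6d.$$

Ratio $\beta$ therefore implies

$$\mathbb E[\xi\cdot x]\ge\tfrac34(0.6\beta d-2bd)=3\beta d/8. \tag{10}$$

Each evaluation is a linear measurement of $w$. After Gram–Schmidt and removal of redundant measurements, the adaptively chosen measurement vectors $a_1,a_2,\dots$ are orthonormal. Given $\xi$, the seed and the earlier answers, answer $s$ is normal with mean $a_s\cdot(b\mathbf 1+\xi)$ and variance $\sigma^2$.

Consider the joint law of the seed, the variables $(\xi_l)_{l\ne i}$ and the answers. Let $K_i$ be the Kullback–Leibler divergence of this law under $\xi_i=0$ from the law under $\xi_i=1$. The chain rule gives

$$K_i=\frac1{2\sigma^2}\,\mathbb E\Bigl[\sum_sa_{s,i}^2\Bigm|\xi_i=0\Bigr].$$

Since $\Pr[\xi_i=0]\ge1/2$, we have $\sum_iK_i\le q/\sigma^2$ and $\sum_i\mathbb E[x_i\mid\xi_i=0]\le2d$. By Pinsker's inequality and Cauchy–Schwarz,

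$$\mathbb E[\xi\cdot x]=\delta\sum_i\mathbb E[x_i\mid\xi_i=1]\le\delta\Bigl(2d+\sum_i\sqrt{K_i/2}\Bigr)\le\frac{\beta d}8+d\sqrt{\frac q{2\sigma^2n}}.$$

Comparison with (10) gives $q\ge\beta^2\sigma^2n/8=\Omega(\beta^4n/\log n)$. The second form of the bound follows from $\log|\mathcal C|\le d\log(n+1)$ and $n=dm/k$.

**(d)** Take $p\ge5$ and $k=\lfloor m/4\rfloor$. Let $Z$ be a $(0.4,k)$-cover of the lines, and write $z(\ell)=\sum_{e\in\ell}z(e)$. Each point lies on $p+1$ lines and each pair of points lies on one. Hence, for $z\in Z$,

$$\sum_\ell\Bigl(z(\ell)-\frac{\|z\|_1}p\Bigr)^2=p\sum_e\Bigl(z(e)-\frac{\|z\|_1}{p^2}\Bigr)^2\le p\|z\|_1\le\frac{p^3}4.$$

A line with $z(\ell)\ge0.4p$ contributes at least $(0.15p)^2$ to the left side, so there are at most $12p$ such lines. Every one of the $p^2+p$ lines satisfies this inequality for some $z\in Z$. Thus $|Z|\ge p/12$, and $D_{0.4}(\mathcal C,k)=\Omega(\log m)$. Apply Theorem 3.4 with $\beta=1/2$ and $\varepsilon=1/10$.

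**(e)** The construction is a complemented form of those in [11]. For a uniformly random $k$-set $O$, let

$$H_O(S)=\frac2m\max\Bigl\{0,\ |S\cap O|-\frac{3k}4,\ |S|-\frac m2\Bigr\}.$$

The three expressions have the form $\ell_i(S)=|S\cap U_i|-c_i$, with $U_0\subseteq U_1\subseteq U_2$. For $i\le i'$ and any sets $S,S'$,

$$\ell_i(S)+\ell_{i'}(S')\le\ell_i(S\cap S')+\ell_{i'}(S\cup S').$$

Their maximum is therefore supermodular. It is also monotone, with $H_O(\emptyset)=0$, $H_O(V)=1$ and $\mathrm{OPT}=k/(2m)$.

Let $H_0(S)=\frac2m\max\{0,|S|-m/2\}$. The functions $H_O$ and $H_0$ differ at $S$ only if $|S|<m/2+k/4\le5m/8$ and $|S\cap O|>3k/4$. For a fixed $S$, Hoeffding's inequality for sampling without replacement bounds the probability of this by $e^{-k/32}$.

Fix the seed and take a union bound over the evaluations and the output prefix $S_{m/2}$ of the run on $H_0$. Except with probability at most $(q+1)e^{-k/32}$, the run on $H_O$ is identical and this prefix scores zero. Averaging over seeds and choosing a worst-case $O$ completes the proof. ∎
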